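# The Exact Source Key Size of Secure Gradient Coding for Most System Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure gradient coding, $N$ servers help a user to compute the sum of $K$ gradients. Any $N_{\rm r}<N$ answers must determine the sum, and all $N$ answers together must reveal nothing else. Each dataset is stored at $M=N-N_{\rm r}+m$ servers. We study the smallest source key size $\eta^\star$ that is compatible with the optimal communication cost. The gradients are independent and uniform, $N$ divides $K$, and the minimum is over all equal-load data assignments and all linear or nonlinear encoders. Write $N=tM+d$ with $0<d<M$. Under an explicit arithmetic condition, we prove that
$$
\eta^\star=t-1+\frac1m\min\left\{d,\ m+d-\left\lfloor \frac{M}{\lceil M/d\rceil}\right\rfloor\right\}.
$$
The condition holds whenever $N-N_{\rm r}\le\max\{3,3m/4\}$, and whenever $N\ge N_{\rm r}^2$. For every $t$ and all large $M$, it holds for more than 79% of the pairs $(d,m)$, whereas the known closed-form converse is tight for a vanishing fraction of them. Our converse shows that an assignment with a small key induces a matroid on the datasets, and determines the structure of that matroid. A new linear scheme meets the resulting bound. We also show that the formula can fail without the condition.

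## I. Introduction

Secure aggregation lets a user learn a sum of distributed inputs and nothing more [1]. Information-theoretic security consumes fresh correlated keys for every sum, so the total key size is a basic cost. When each party holds its own input and no party fails, this cost is known exactly [2].

Gradient coding [3] replicates datasets across servers so that the sum of their gradients can be recovered despite stragglers. If $N_{\rm r}$ out of $N$ servers respond and each dataset has $M=N-N_{\rm r}+m$ replicas, the optimal communication cost of linear codes is $N_{\rm r}/m$ [4].

Wan, Sun, Ji and Caire [5] added the security constraint. They showed that it costs no extra communication, but that the key size depends strongly on the data assignment. For $m=1$, they bounded the key size from below by a min-max problem over assignments, and found the optimum when $M/\gcd(N,M)\le4$. They left the general min-max problem open.

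Zhou, Huang, Wan and Qiu [6] considered general $m$. For linear codes with symmetric transmissions, they extended the min-max bound and relaxed it to
$$
\eta^\star\ge \lceil mN/M\rceil/m-1. \tag{1}
$$
They also gave four recursive schemes, three of which require $M\ge2m$. The bound (1) is tight when $M$ divides $N$ and at some further points. Later work treats groupwise keys [7] and hierarchical networks [8], and takes the assignment as given. To our knowledge, the optimum over assignments was not known on any set of parameters of positive density.

*Main Contributions.* We work with equal-load assignments, in the model of Section II.

- We prove a closed-form converse that holds for all assignments and all encoders, linear or not (Theorem 1).
- We give a new assignment and linear code (Theorem 2).
- The two bounds coincide under an explicit condition (Theorem 3). There we obtain the exact source key size and solve the min-max problem of [5], [6]. The condition covers all systems with at most $\max\{3,3m/4\}$ stragglers, all systems with $N\ge N_{\rm r}^2$, and asymptotically more than 79% of all parameters (Corollary 1).

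We do not determine $\eta^\star$ for all of the remaining parameters. Proposition 1 shows that the same formula does not hold throughout.

*Notation Convention.* Calligraphic letters denote sets and vector spaces, and $[n]=\{1,\dots,n\}$. We write $X_{\mathcal S}=(X_n:n\in\mathcal S)$. A vector is *supported on* $\mathcal S$ if it vanishes outside $\mathcal S$, and its *weight* is its number of nonzero entries. Entropies are in base $q$.

## II. System Model

We use the $(K,N,N_{\rm r},m)$ problem of [6]. The datasets $D_1,\dots,D_K$ have gradients $g_1,\dots,g_K$, which are independent and uniform on $\mathbb F_q^L$. Throughout, $N$ divides $K$ and $1\le m\le N_{\rm r}<N$. The number of stragglers is $s=N-N_{\rm r}$, and $M=s+m$.

A trusted party generates keys $Q_1,\dots,Q_N$ independently of the data and gives $Q_n$ to server $n$. The source key size is $\eta=H(Q_{[N]})/L$.

*Data assignment phase.* Dataset $k$ is stored at a set $\mathcal B_k$ of $M$ servers, called its *block*. As in [5] and [6, App. B], every server stores the same number $\ell=KM/N$ of datasets. We denote the assignment by $\mathbf Z$.

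*Computing phase.* Server $n$ sends $X_n\in\mathbb F_q^{T_n}$, an arbitrary function of $Q_n$ and of the gradients $g_k$ with $n\in\mathcal B_k$.

*Decoding phase.* Let $g=g_1+\dots+g_K$. We require $H(g\mid X_{\mathcal A})=0$ for every set $\mathcal A$ of $N_{\rm r}$ servers, and
$$
I(g_{[K]};X_{[N]}\mid g)=0. \tag{2}
$$
The communication cost is $R=\max_{|\mathcal A|=N_{\rm r}}\sum_{n\in\mathcal A}T_n/L$.

We define $\eta^\star$ as the infimum of $\eta$ over all assignments, all $L$, and all schemes with $R=N_{\rm r}/m$. Our results hold for every finite field $\mathbb F_q$.

## III. Main Results

We begin with a fixed assignment. A *run* is a sequence $k_1,\dots,k_p$ of datasets. Its $i$-th step *adds* the servers
$$
\mathcal I_i=\mathcal B_{k_i}\setminus(\mathcal B_{k_1}\cup\dots\cup\mathcal B_{k_{i-1}}).
$$
The *value* of the run is $\sum_i\min\{m,|\mathcal I_i|\}$. Let $\Lambda(\mathbf Z)$ be the largest value of a run.

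**Lemma 1.** *Every scheme has $R\ge N_{\rm r}/m$. A scheme with assignment $\mathbf Z$ and $R=N_{\rm r}/m$ has $\eta\ge\Lambda(\mathbf Z)/m-1$.*

This is the chain bound of [5] and [6, Thm. 2], without the assumptions of linearity and symmetry made in [6]. It is proved in Appendix A. The min-max problem of those papers is to find $\min_{\mathbf Z}\Lambda(\mathbf Z)$.

Write $N=tM+d$ with $0\le d<M$. If $d=0$, then $\Lambda(\mathbf Z)\ge tm$, and fractional repetition gives the known value $\eta^\star=t-1$. From now on let $d\ge1$, and define
$$
j=\left\lceil \frac Md\right\rceil,\qquad
\beta=\begin{cases}j,&\text{if } M/d\ge j-\frac34,\\ j-\frac14,&\text{otherwise,}\end{cases}
\qquad a=\left\lfloor \frac Mj\right\rfloor,\qquad b=\left\lfloor \frac M\beta\right\rfloor .
$$
In particular, $a=b$ unless the fractional part of $M/d$ lies in $(0,\frac14)$. We also have
$$
d/2\le a\le b\le\min\{d,\,4M/7\},\qquad b<d\ \text{ if } d\nmid M. \tag{3}
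$$
Indeed, $j\ge2$ and $M\ge(j-1)d+1$ give $M/j\ge(d+1)/2$. Moreover $\beta\ge7/4$ and $\beta\ge M/d$, and the last inequality is strict if $d\nmid M$.

Our converse is proved in Appendix B.

**Theorem 1.** *Every assignment satisfies $\Lambda(\mathbf Z)\ge tm+\min\{d,\,m+d-b,\,2m\}$. Consequently,*
$$
\eta^\star\ge t-1+\frac1m\min\{d,\ m+d-b,\ 2m\}. \tag{4}
$$

The scheme for the next theorem is given in Section IV.

**Theorem 2.** *There is a linear scheme with $R=N_{\rm r}/m$ and*
$$
\eta=t-1+\frac1m\min\{d,\ m+d-a\}. \tag{5}
$$

Comparing the two bounds gives the main result.

**Theorem 3.** *Suppose that either* (A) *$m\ge b$, or* (B) *$a=b$ and $m\ge d-a$. Then*
$$
\eta^\star=\min_{\mathbf Z}\frac{\Lambda(\mathbf Z)}m-1=t-1+\frac1m\min\{d,\ m+d-a\}. \tag{6}
$$

*Proof.* Under (A), (3) gives $m\ge b\ge a\ge d/2$, so the minima in (4) and (5) both equal $d$. Under (B), $m+d-b=m+d-a\le2m$, so the minima again agree. By Theorem 1 and Lemma 1, the middle term of (6) lies between the right side of (4) and $\eta^\star$. ∎

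The following consequences are proved in Appendix C.

**Corollary 1.**

1. *If $s\le3m/4$ or $d\le m$, then*
$$
\eta^\star=\frac{N-s\lfloor N/M\rfloor}{m}-1 .
$$
2. *If $d>m$ and $M\ge(d-1)^2$, then $\eta^\star=t$ when $d\mid M$, and $\eta^\star=t+1/m$ otherwise. Parts 1 and 2 together cover every system with $N\ge N_{\rm r}^2$.*
3. *Formula (6) holds for every system with $s\le3$.*
4. *For all sufficiently large $M$ and every $t\ge1$, formula (6) holds for more than 79% of the pairs $(d,m)\in[M-1]^2$.*

Neither requirement in (B) can simply be dropped, as shown in Appendix D.

**Proposition 1.** *The optimal key size is strictly smaller than (5) in each of the following cases:*

1. *$(N,M,m)=(22,8,1)$, where $a=b$ but $m<d-a$;*
2. *$(N,M,m)=(41580,21420,10710)$, where $m\ge d-a$ but $a\ne b$.*

The second example has $s=m$. Hence the constant $3/4$ in Corollary 1 cannot be raised to $1$.

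**Remark 1 (Comparison with (1)).** The right side of (1) is $t-1+\lceil md/M\rceil/m$, while (4) is at least $t-1+\min\{d,m\}/m$. So (1) can be tight only if $\min\{d,m\}\,(M-\max\{d,m\})<M$. The fraction of such pairs $(d,m)$ tends to zero as $M$ grows.

We close this section with a numerical comparison. In the first two rows, Theorem 3 proves that an existing scheme is optimal; the first is Example 1 of [6]. In the last two rows, both bounds of [6] are improved.

| $(N,M,m)$ | Converse (1) | Cyclic assignment | Schemes of [6] | $\eta^\star$ |
|---|---|---|---|---|
| $(12,7,2)$ | $1$ | $5/2$ | $2$ | $2$ |
| $(110,60,40)$ | $17/20$ | $5/4$ | not applicable | $5/4$ |
| $(13,9,2)$ | $1/2$ | $2$ | $2$ | $3/2$ |
| $(401,381,2)$ | $1/2$ | $10$ | $6$ | $3/2$ |

## IV. New Achievable Scheme for Theorem 2

We may take $K=N$, since each dataset can be replaced by $K/N$ datasets with the same block. We work over a sufficiently large extension $\mathbb F$ of $\mathbb F_q$, and choose $L$ so that each gradient is a vector in $\mathbb F^m$. Each server will send one symbol of $\mathbb F$, so $R=N_{\rm r}/m$.

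Call a linear code $\mathcal C\subseteq\mathbb F^N$ with a linear map $\Phi:\mathcal C\to\mathbb F^m$ *valid* if:

- (V1) for each $k$, $\Phi$ maps the codewords supported on $\mathcal B_k$ onto $\mathbb F^m$;
- (V2) $\Phi$ vanishes on every codeword of weight at most $s$.

The next lemma is the masking method of [5], stated in terms of codes.

**Lemma 2.** *A valid pair $(\mathcal C,\Phi)$ gives a secure scheme with $\eta=\dim\mathcal C/m-1$.*

*Proof.* By (V1), there are linear maps $E_k:\mathbb F^m\to\mathcal C$, with images supported on $\mathcal B_k$, such that $\Phi E_k$ is the identity. Draw $Q_{[N]}$ uniformly from $\ker\Phi$, which has dimension $\dim\mathcal C-m$, and put
$$
X_{[N]}=Q_{[N]}+\sum_kE_kg_k .
$$
Server $n$ can compute $X_n$. Given the gradients, $X_{[N]}$ is uniform on $\Phi^{-1}(g)$, which proves (2). Two codewords that agree in $N_{\rm r}$ positions have the same image under $\Phi$, by (V2). So any $N_{\rm r}$ answers determine $g$. ∎

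### A. Reduction to $N=M+d$

Consider $M+d$ servers with the cyclic assignment [3], [4], allowing $d=0$ for the moment. Take an $M\times(M+d)$ Vandermonde matrix with distinct evaluation points. Let $\mathcal C$ be the kernel of its first $s$ rows, and let its last $m$ rows define $\Phi$. Any $M$ columns are independent, which gives (V1). No nonzero codeword has weight at most $s$, which gives (V2). This code has dimension $m+d$.

Valid pairs for disjoint systems with the same $s$ and $m$ can be combined: take the direct sum of the codes and the sum of the maps. We split the system into $t-1$ parts of size $M$, each with a code of dimension $m$, and one part of size $M+d$. If $m\ge a$, using the cyclic code on the last part gives (5).

It remains to find a valid code of dimension $2m+d-a$ when $N=M+d$ and $m<a$.

### B. Scheme for $N=M+d$ and $m<a$

**Example 1.** Let $(N,M,m)=(13,9,2)$, so that $d=4$ and $j=a=3$. Split the servers into a group $\mathcal G_0$ of four and groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of three. One dataset is stored on $\mathcal G_1\cup\mathcal G_2\cup\mathcal G_3$. Each of the other twelve is stored on two of the small groups and on three servers of $\mathcal G_0$, with every choice used once. The code below has one parity check inside each group and four global checks. Its dimension is $13-4-4=5$, so $\eta=3/2$.

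*Data assignment phase.* Write $M=ja+r$ with $0\le r<j$. Split the servers into a group $\mathcal G_0$ of size $d$ and groups $\mathcal G_1,\dots,\mathcal G_j$ of sizes $c_i\in\{a,a+1\}$ with $\sum_ic_i=M$. Note that $c_i\le\lceil M/j\rceil\le d$. The datasets form $j+1$ classes.

- Class $0$ has $N-jd\ge1$ datasets, each stored on $\mathcal G_1\cup\dots\cup\mathcal G_j$.
- Class $i\in[j]$ has $d$ datasets. Each is stored on all groups $\mathcal G_l$ with $l\in[j]\setminus\{i\}$, and on $c_i$ cyclically consecutive servers of $\mathcal G_0$. Each of the $d$ starting positions is used once.

Every block has size $M$. A server in $\mathcal G_0$ stores $\sum_ic_i=M$ datasets, and any other server stores $N-d=M$. A block of class $i$ avoids $\mathcal G_i$ and contains at least $a$ servers from each of the other $j$ groups.

For $j=2$ and even $M$, this is the group structure of Scheme 2 in [6].

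*Computing phase.* As in partial-MDS codes [9], we combine local and global parity checks. Here the global checks of each group are aligned in a small subspace.

Let $\mathcal V=(\mathbb F^m)^j\oplus\mathbb F^r$. For $i\in[j]$, let $\mathcal E_i$ be the $i$-th copy of $\mathbb F^m$, and let $\mathcal E_0$ be the diagonal of $(\mathbb F^m)^j$. Any $j$ of the spaces $\mathcal E_0,\dots,\mathcal E_j$ have direct sum $(\mathbb F^m)^j$. Let $\mathcal U_0,\dots,\mathcal U_j$ be separate copies of $\mathbb F^{a-m}$.

For each $n\in\mathcal G_i$, choose $\mathbf u_n\in\mathcal U_i$ and $\mathbf v_n\in\mathcal E_i\oplus\mathbb F^r$ such that:

- (G1) within each group, any $a-m$ of the vectors $\mathbf u_n$ are independent;
- (G2) for each dataset $k$ of class $i$, the vectors $(\mathbf u_n,\mathbf v_n)$, $n\in\mathcal B_k$, form a basis of the $M$-dimensional space $\bigl(\bigoplus_{l\ne i}\mathcal U_l\bigr)\oplus\mathcal V$.

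Each requirement says that a determinant is nonzero, and none of these determinants is the zero polynomial. This is clear for (G1). For (G2), give $a$ servers of $\mathcal B_k\cap\mathcal G_l$ a basis of $\mathcal U_l\oplus\mathcal E_l$ for each $l\ne i$, and give the remaining $r$ servers of $\mathcal B_k$ a basis of $\mathbb F^r$. Hence all requirements can be met simultaneously over a large field.

Define
$$
\mathcal Y=\Bigl\{\mathbf x\in\mathbb F^N:\sum_{n\in\mathcal G_i}x_n\mathbf u_n=0\ \text{ for } 0\le i\le j\Bigr\},\qquad
\sigma(\mathbf x)=\sum_nx_n\mathbf v_n .
$$
Let $\mathcal Y_{\mathcal S}$ consist of the words of $\mathcal Y$ supported on $\mathcal S$. By (G2),
$$
\sigma(\mathcal Y_{\mathcal B_k})=\mathcal V\quad\text{for every }k. \tag{7}
$$
For an $m$-dimensional subspace $\mathcal T\subseteq\mathcal V$, chosen below, let $\mathcal C=\{\mathbf x\in\mathcal Y:\sigma(\mathbf x)\in\mathcal T\}$. Let $\Phi$ be the restriction of $\sigma$ to $\mathcal C$, with $\mathcal T$ identified with $\mathbb F^m$. Then (7) gives (V1).

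*Decoding phase.* We claim that
$$
\dim\sigma(\mathcal Y_{\mathcal S})\le(j-1)m+r=\dim\mathcal V-m\quad\text{whenever }|\mathcal S|\le s. \tag{8}
$$
Call a group *active* if it contains more than $a-m$ servers of $\mathcal S$. By (G1), the words of $\mathcal Y_{\mathcal S}$ vanish on inactive groups, and an active group $\mathcal G_i$ contributes $|\mathcal S\cap\mathcal G_i|-(a-m)$ dimensions.

- If at least $j$ groups are active, then $\dim\mathcal Y_{\mathcal S}\le s-j(a-m)=(j-1)m+r$.
- Otherwise, $\sigma(\mathcal Y_{\mathcal S})$ lies in the sum of $\mathbb F^r$ and at most $j-1$ of the spaces $\mathcal E_i$.

This proves (8). Over a large field we can therefore choose $\mathcal T$ to meet each of these finitely many spaces $\sigma(\mathcal Y_{\mathcal S})$ only in $0$. Then (V2) holds.

Finally, (G1) gives $\dim\mathcal Y=N-(j+1)(a-m)$, and (7) gives $\sigma(\mathcal Y)=\mathcal V$. Thus
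$$
\dim\mathcal C=N-(j+1)(a-m)-\bigl((j-1)m+r\bigr)=2m+d-a .
$$
This proves Theorem 2. ∎

## Appendix A: Proof of Lemma 1

Let $Y_k$ consist of all keys and all gradients except $g_k$. It is independent of $g_k$, and it determines the answers of the $N-M=N_{\rm r}-m$ servers outside $\mathcal B_k$. Together with the answers of any $m$ servers in $\mathcal B_k$, it determines $g$, and hence $g_k$. Therefore
$$
\sum_{n\in\mathcal S}T_n\ge H(X_{\mathcal S}\mid Y_k)\ge L\qquad\text{for }\mathcal S\subseteq\mathcal B_k,\ |\mathcal S|=m. \tag{9}
$$
Average (9) over $\mathcal S$ and $k$. Since the loads are equal, the mean of $T_1,\dots,T_N$ is at least $L/m$. Hence $R\ge N_{\rm r}/m$.

Suppose that $R=N_{\rm r}/m$. Then every set of $N_{\rm r}$ servers has total length exactly $N_{\rm r}L/m$. Since $N_{\rm r}<N$, every $T_n$ equals $L/m$. So (9) forces any $m$ answers from $\mathcal B_k$ to be independent and uniform given $Y_k$, and
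$$
H(X_{\mathcal I}\mid Y_k)\ge\min\{m,|\mathcal I|\}\,L/m\qquad\text{for all }\mathcal I\subseteq\mathcal B_k .
$$

Take a run of value $\Lambda(\mathbf Z)$. The servers added after step $i$ lie outside $\mathcal B_{k_i}$, so their answers are functions of $Y_{k_i}$. The chain rule, applied in reverse order, gives
$$
H(X_{[N]})\ge\sum_iH(X_{\mathcal I_i}\mid X_{\mathcal I_{i+1}},\dots,X_{\mathcal I_p})\ge\sum_iH(X_{\mathcal I_i}\mid Y_{k_i})\ge\Lambda(\mathbf Z)L/m .
$$
By (2),
$$
\eta L\ge H(X_{[N]}\mid g_{[K]})=H(X_{[N]}\mid g)\ge H(X_{[N]})-L ,
$$
which proves the lemma. ∎

The bound in [6] uses the longest list of distinct servers in which each server has a *witness*: a dataset that it stores and that at most $m-1$ earlier servers store. This length equals $\Lambda(\mathbf Z)$. Given a run, list $\min\{m,|\mathcal I_i|\}$ servers from each $\mathcal I_i$, in decreasing order of $i$. Given a list, its witnesses in reverse order form a run that adds all listed servers, at most $m$ per step.

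## Appendix B: Proof of Theorem 1

Fix an assignment and put $e=\Lambda(\mathbf Z)-(t+1)m$. Suppose that the theorem fails. Then
$$
\Lambda(\mathbf Z)<tm+\min\{d,2m\} \tag{10}
$$
and $e<d-b$. Since $e$ is an integer, the latter inequality and (3) give
$$
d-e>M/\beta\qquad\text{and}\qquad e<d/2 . \tag{11}
$$
We derive a contradiction in four steps. Matroid terminology follows [10].

### A. A matroid on the datasets

Call a step of a run *large* if it adds at least $m$ servers, and *small* otherwise. Call a run *complete* if its blocks cover $[N]$. Every run can be extended to a complete one.

Consider a complete run with $h$ large steps, whose small steps add $z$ servers in total. Its value is $hm+z$, and $z\ge N-hM$. If $h\le t$, the value is at least $N-hs\ge N-ts=tm+d$. If $h\ge t+2$, it is at least $tm+2m$. Both contradict (10). Hence:

> (∗) Every complete run has exactly $t+1$ large steps, and its small steps add at most $e$ servers in total.

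Two runs that cover the same set can be completed by the same further steps. By (∗), they have the same number of large steps.

Call a set of servers *closed* if every block either lies inside it or has at least $m$ servers outside it. This is a bootstrap closure in the spirit of [11]. The sets $\emptyset$ and $[N]$ are closed, and so is any intersection of closed sets. For $\mathcal J\subseteq[K]$, let $\mathcal F(\mathcal J)$ be the smallest closed set containing the blocks of $\mathcal J$.

Suppose that a run covers the blocks of $\mathcal J$ and stays inside $\mathcal F(\mathcal J)$. If the covered set is not closed, some block has between $1$ and $m-1$ servers outside it. That block has fewer than $m$ servers outside $\mathcal F(\mathcal J)$, so it lies in $\mathcal F(\mathcal J)$. Thus small steps extend the run until it covers exactly $\mathcal F(\mathcal J)$.

Every ordered set of datasets therefore has a *standard run*: take its elements in order, and after each one use small steps to reach $\mathcal F$ of the elements taken so far.

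Let $\rho(\mathcal J)$ be the number of large steps in any run that covers exactly $\mathcal F(\mathcal J)$. Then $\rho(\emptyset)=0$, and standard runs show that
$$
\rho(\mathcal J\cup\{k\})-\rho(\mathcal J)=\begin{cases}0,&\text{if }\mathcal B_k\subseteq\mathcal F(\mathcal J),\\1,&\text{otherwise.}\end{cases}
$$
Since $\mathcal F$ is monotone, this increment does not increase as $\mathcal J$ grows. So $\rho$ is the rank function of a matroid on $[K]$. The matroid has no loops and has rank $t+1$. A set $\mathcal J$ spans $k$ exactly when $\mathcal B_k\subseteq\mathcal F(\mathcal J)$, and it is spanning exactly when $\mathcal F(\mathcal J)=[N]$.

Applying (∗) to the standard run of a basis gives two facts.

- (F1) The blocks of a basis cover all but at most $e$ servers.
- (F2) If $|\mathcal J|=t$ and $\mathcal J\cup\{k\}$ is a basis, then $|\mathcal B_k\setminus\mathcal F(\mathcal J)|\ge d-e$.

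For (F2), take $k$ last. The other large steps add at most $tM$ servers, and the small steps add at most $e$.

### B. The structure of the matroid

We first exclude two configurations.

- (I) A set of $t+2$ datasets with four *special* elements, such that deleting any one special element leaves a basis.
- (II) A set of $t+3$ datasets with two disjoint triples of *special* elements, such that deleting any one element from each triple leaves a basis.

Suppose that one of them occurs. Give weight $\frac12$ to its special elements and weight $1$ to its other elements, for a total of $t$. Let $y(n)$ be the total weight of the elements stored at server $n$. Then
$$
\sum_n(1-y(n))=N-tM=d .
$$
Make the deletions uniformly at random. The blocks of the resulting basis miss $n$ with probability $1$ if $y(n)=0$, and with probability at least $\frac14$ if $y(n)=\frac12$. In every case the probability is at least $(1-y(n))/2$. So some basis misses at least $d/2$ servers, contradicting (F1) and (11).

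Now fix a basis $\mathcal J$. For $k\notin\mathcal J$, the unique circuit in $\mathcal J\cup\{k\}$ has at most three elements, since otherwise (I) occurs. Suppose that two such circuits, for $k$ and $k'$, have three elements each and use different pairs from $\mathcal J$.

If the pairs are disjoint, then $\mathcal J\cup\{k,k'\}$ is configuration (II). Otherwise the circuits are $\{k,p,p'\}$ and $\{k',p,p''\}$ with $p'\ne p''$. Then $(\mathcal J\setminus\{p\})\cup\{k,k'\}$ is configuration (I), with special elements $k,p',k',p''$. Indeed, after one deletion, one of the pairs $\{k,p'\}$ and $\{k',p''\}$ is intact and spans $p$. Then $p$ and the survivor of the other pair span the deleted element.

So all these three-element circuits use the same pair $\{p,p'\}\subseteq\mathcal J$. If there are none, choose any pair. Let $\mathcal L$ be the span of $\{p,p'\}$, and let $\mathcal J_0=\mathcal J\setminus\{p,p'\}$. We have shown that $[K]$ is the disjoint union of the rank-two set $\mathcal L$ and the parallel classes of the $t-1$ elements of $\mathcal J_0$.

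### C. A packing problem

We now use the equal loads. For $c\in\mathcal J_0$, some server lies outside $\mathcal F(\mathcal J\setminus\{c\})$. All $\ell$ of its datasets belong to the parallel class of $c$. Each of these $t-1$ classes therefore has size at least $\ell$. Since $K=\ell(t+d/M)$, we obtain
$$
|\mathcal L|\le\ell\,(1+d/M). \tag{12}
$$

Let $\mathcal P_1,\dots,\mathcal P_w$ be the parallel classes in $\mathcal L$. Choose $k_i\in\mathcal P_i$, and set
$$
\mathcal R_i=[N]\setminus\mathcal F(\mathcal J_0\cup\{k_i\}).
$$
These sets are nonempty. For $i\ne l$, the set $\mathcal J_0\cup\{k_i,k_l\}$ is a basis, so (F2) gives $|\mathcal B_{k_i}\cap\mathcal R_l|\ge d-e$.

Consider the polytope
$$
\Pi=\Bigl\{\mathbf x\in\mathbb R_{\ge0}^w:\sum_{l:\,n\in\mathcal R_l}x_l\le1\ \text{ for every server }n\Bigr\}.
$$
For $\mathbf x\in\Pi$, summing the constraints over the servers of $\mathcal B_{k_i}$ gives
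$$
M\ge\sum_lx_l\,|\mathcal B_{k_i}\cap\mathcal R_l|\ge(d-e)\sum_{l\ne i}x_l\qquad\text{for every }i. \tag{13}
$$

A server in $\mathcal R_l$ stores only datasets from $\mathcal L\setminus\mathcal P_l$. So each server $n$ that lies in some $\mathcal R_l$ satisfies
$$
\ell+\sum_{l:\,n\in\mathcal R_l}|\mathcal P_l|\le|\mathcal L| .
$$
It follows that $|\mathcal L|>\ell$, and that the point with coordinates $|\mathcal P_l|/(|\mathcal L|-\ell)$ belongs to $\Pi$. By (12), its coordinates sum to at least $1+M/d$.

### D. Rounding

Let $\mathbf x$ be a vertex of $\Pi$ that maximizes $U=\sum_lx_l$, and let $\mu=\min_lx_l$. Then $U\ge1+M/d$. In particular,
$$
U>j,\qquad\text{and}\qquad U\ge j+\tfrac14\ \text{ if }\beta=j. \tag{14}
$$
We claim that $U-\mu\ge\beta$. If $\mu\le\frac14$, this follows at once from (14).

Suppose that $\mu>\frac14$. We argue in the spirit of the half-integrality theorem for vertex packing [12]. Since all its coordinates are positive, the vertex $\mathbf x$ is the unique solution of its tight server constraints. Each of these equations has at most three terms.

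Replace every coordinate in $(\frac14,\frac12)$ by $\frac13$, and every coordinate in $(\frac12,1)$ by $\frac23$. Every tight equation remains true:

- if it has one term, that term is $1$;
- if it has two terms, they are both $\frac12$ or lie on opposite sides of $\frac12$;
- if it has three terms, all of them lie in $(\frac14,\frac12)$.

By uniqueness, the replacement changes nothing, so every $x_l$ lies in $\{\frac13,\frac12,\frac23,1\}$. Every coordinate occurs in a tight equation, so the value $\frac23$ occurs only if $\frac13$ does. Three cases remain, and we use (14) in each.

- If $\mu=1$, then $U$ is an integer, so $U-\mu\ge j$.
- If $\mu=\frac12$, then $2U$ is an integer, so $U-\mu\ge j$.
- If $\mu=\frac13$, then $6U$ is an integer, so $U-\mu\ge j-\frac16>j-\frac14$. If moreover $\beta=j$, then $U\ge j+\frac13$, so $U-\mu\ge j$.

This proves the claim. Applying (13) to an index $i$ with $x_i=\mu$ gives $M\ge(d-e)\beta$, which contradicts (11). The bound on $\Lambda(\mathbf Z)$ follows, and Lemma 1 gives (4). ∎

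## Appendix C: Proof of Corollary 1

*Part 1.* The inequality $s\le3m/4$ is equivalent to $m\ge4M/7$. So either hypothesis gives $m\ge b$, by (3). Then (6) equals $t-1+d/m=(N-st)/m-1$.

*Part 2.* If $d\mid M$, then $a=b=d$. Otherwise, $M>d(d-2)$ gives $j\ge d-1$. Hence $M\ge jd-(d-1)\ge j(d-1)$, and (3) gives $a=b=d-1$. In both cases (B) holds, and (6) takes the stated value. If $N\ge N_{\rm r}^2$, then $d\le N-M<N_{\rm r}$ and $M>N_{\rm r}^2-N_{\rm r}\ge(d-1)^2$.

*Part 3.* Part 1 covers $m\ge4$, so assume $m\le3$ and hence $M\le6$. The fractional part of $M/d$ then lies in $(0,\frac14)$ only for $(M,d)=(6,5)$, where $a=b=3$. So $a=b$ in all cases. Since $d\le m+2$, we have $d-a\le\lfloor d/2\rfloor\le m$, and (B) holds.

*Part 4.* Conditions (A) and (B) do not involve $t$. Put $x=d/M$ and $y=m/M$. Up to a rounding error of $1/M$ in $y$, a pair that satisfies neither condition lies in one of the regions
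$$
\Bigl\{\tfrac1j\le x\le\tfrac4{4j-3},\ 0\le y\le x-\tfrac1j\Bigr\},\qquad
\Bigl\{\tfrac4{4j-3}\le x\le\tfrac1{j-1},\ 0\le y\le\tfrac4{4j-1}\Bigr\}
$$
for some $j\ge2$. For each $j$, their total area is
$$
\frac{9}{2j^2(4j-3)^2}+\frac{4}{(j-1)(4j-3)(4j-1)} .
$$
The terms with $2\le j\le10$ sum to less than $0.203$. All regions with $j\ge11$ lie in the triangle $0\le y\le x\le0.1$, which has area $0.005$. So the fraction of exceptional pairs is at most $0.208+o(1)$ as $M\to\infty$. ∎

## Appendix D: Proof of Proposition 1

*Part 1.* Here $t=2$, $d=6$ and $a=b=4$, so (5) equals $4$. Split the system into parts with $12$ and $10$ servers. Section IV-B gives each part a valid code of dimension $2$. Their direct sum achieves $\eta=3$.

*Part 2.* Here $t=1$, $d=20160$, $s=m=a=10710$ and $b=12240$, so (5) equals $d/m$. We construct a scheme with $\eta=(d-1)/m$, again taking $K=N$.

Take nine *light* labels and five *heavy* labels. For each set of five light and two heavy labels, create $26$ servers carrying those labels. For each set of two light and four heavy labels, create $49$ servers carrying those labels. This gives $1260\cdot26+180\cdot49=N$ servers.

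Let $\mathcal R_i$ be the set of servers carrying label $i$. Direct counting gives $|\mathcal R_i|=d$. Two of these sets share $9345$, $8848$ or $8568$ servers, according as two, one or none of their labels are light. So at most $N-2d+9345=10605$ servers lie outside the union of any two of them.

Store $2520$ datasets on $[N]\setminus\mathcal R_i$ for each light label $i$, and $3780$ for each heavy label. There are $N$ datasets, and each server misses exactly $d$ of them. Thus the loads are equal.

Let $\mathbf H$ be a generic $(s+1)\times N$ matrix with one row supported on each $\mathcal R_i$ and $s-13=10697$ unrestricted rows. Consider a nonempty set $\mathcal S$ of at most $s$ columns. If $\mathcal S$ avoids two of the sets $\mathcal R_i$, then $|\mathcal S|\le10605$. Otherwise at least $s$ rows are nonzero on $\mathcal S$. In both cases, at least $|\mathcal S|$ rows are nonzero on $\mathcal S$.

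By Hall's theorem, any $s$ columns can be matched to distinct rows through nonzero entries, so they are independent. The same holds for $s+1$ columns that meet every $\mathcal R_i$. Hence $\mathcal C=\ker\mathbf H$ has dimension $N-s-1=d+m-1$ and no nonzero word of weight at most $s$.

On each block, one row of $\mathbf H$ vanishes. The codewords supported on that block therefore form a space of dimension at least $M-s=m$. A generic map $\Phi:\mathcal C\to\mathbb F^m$ is onto on each of these spaces. The pair $(\mathcal C,\Phi)$ is valid, and Lemma 2 gives $\eta=(d-1)/m$. ∎
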